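# The Least Favorable Noise for Mean Square Stabilization over Power Constrained Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square stabilization of a disturbance-free, discrete-time LTI plant over an i.i.d. fading channel when only the power of the additive noise is known. The decoder knows the fading, and the encoder has noiseless feedback. The noise may depend on the past and on given side information about the current fade. It may be white or correlated with the channel input. For each such noise class we determine the best decay rate that causal encoders and decoders can guarantee, and hence a necessary and sufficient condition for stabilizability. The result holds in every dimension when signal and noise powers are averaged over time. For scalar plants the condition also holds under per-slot power constraints. For white noise that does not see the current fade, it is exactly the necessary condition of Xu, Xie and Xiao. The lower bound then comes from one explicit white noise process, which no scheme can beat even if designed for it. This noise tends to zero almost surely unless the fading amplitude is constant. For symmetric fading, the same condition suffices against arbitrary interference that does not see the current fade.

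## I. Introduction

A controller that receives its measurements over a wireless link must cope with fading and with additive noise. The fading can be estimated at the receiver. The noise often includes interference from other devices, and little may be known about it beyond its power. It is therefore natural to ask which plants can be stabilized on the basis of that knowledge alone.

For fully specified channels the theory is well developed. The data rate theorem [2] covers noiseless digital links, and anytime capacity [3] governs moment stability over noisy ones. Mean square conditions were obtained for multiplicative fading in [4], for the AWGN channel in [5], [6], and for random data rates in [7].

Xu, Xie and Xiao [1] combined fading $g_t$, i.i.d. Gaussian noise of variance $\sigma^2$, and an input power limit $P$. For eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|\ge1$, their necessary condition is equivalent to

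$$
\sum_{i=1}^v\log|\lambda_i|<-\frac v2\log \mathbb E\Big[\Big(\frac{\sigma^2}{\sigma^2+g^2P}\Big)^{1/v}\Big],\qquad v=1,\dots,d. \tag{1}
$$

Their TDMA scheme works when the sum over all $d$ eigenvalues is below the right side for $v=1$. Adaptive schedulers attain (1) over lossy channels for two-dimensional diagonal plants and for equal eigenvalue moduli [8]; see [9] for general fading and [10] for fading known at the transmitter.

There is also a difficulty with (1) as a lower bound. The converse in [1] bounds the information carried in a slot conditionally on each history. This requires the power to be at most $P$ on each history, whereas the stated constraint limits only its unconditional mean. An encoder may therefore spend much more on rare runs of bad fades. Sahai and Xu [11] exploited this freedom on the AWGN channel with erasures, where the anytime reliability is limited only by the erasure probability at all rates below Shannon capacity.

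This paper shows that (1) is nevertheless an exact limit: it is the limit for white noise of unknown law. The contributions are as follows.

- We construct a white noise of variance $\sigma^2$, depending only on past fades and its own randomness, for which (1) is necessary under the unconditional power constraint.
- Under (1), and with time-averaged power, we construct in every dimension one scheme that works against all white noises that do not see the current fade.
- We find the exact condition when the noise may also correlate with the input or observe any given function of the current fade.

Worst-case noise has a long history in zero-delay communication. Başar [12] solved the Gaussian test channel with a jammer, and the form "negative multiple of the input plus Gaussian noise" used below comes from that work. Extensions treat linear coding with feedback [13] and non-Gaussian sources [14]. Kashyap, Başar and Srikant [15] showed that, for mutual information over Rayleigh fading, knowing the input does not help the jammer. Remark 1 is an analogue for stabilization. Our encoder refines errors as in Schalkwijk and Kailath [16], and its scheduler resembles the largest-first rules of queueing theory [17]. The new ingredients are a noise whose variance is a product martingale of the fades, and a storage function that controls all modes and the transmit power for every noise in the class.

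Section II gives the model. Sections III and IV treat scalar and vector systems, Section V gives examples, and Section VI concludes.

## II. Problem Formulation and Preliminaries

The plant and the channel are

$$
x_{t+1}=Ax_t+Bu_t,\qquad r_t=g_ts_t+n_t. \tag{2}
$$

Here $x_t\in\mathbb R^d$, the pair $(A,B)$ is controllable, and $A$ has eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|\ge1$, listed with multiplicity. The initial state is zero-mean Gaussian with positive definite covariance $\Sigma$. The real fades $g_t$ are i.i.d. copies of a variable $g$ with any law. We write $g^t=(g_0,\dots,g_t)$, and $\log$ has base two.

A *scheme* consists of Borel maps giving $s_t$ as a function of $(x^t,r^{t-1},g^{t-1})$ and $u_t$ as a function of $(r^t,g^t)$.

Fix a Borel function $\phi$, and put $\theta_t=\phi(g_t)$ and $\theta=\phi(g)$. A *noise rule* consists of Borel maps

$$
n_t=\psi_t(x_0,g^{t-1},\theta_t,s^t,w^t),
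$$

where the $w_t$ are standard normal and $x_0,g_0,w_0,g_1,w_1,\dots$ are independent. The rule is *white* if $\psi_t$ has zero mean over $w_t$ for all values of its other arguments.

A *noise class* is specified by $\phi$ and by whether it contains only white rules or all rules. We call these classes *white* and *general*. A class is *blind* if $\phi$ is constant and *informed* if $\phi(g)=g$. The i.i.d. Gaussian noise of [1] belongs to every class.

For given $P,\sigma^2>0$, the power constraints are

$$
\sum_{t<T}\mathbb E s_t^2\le PT\quad\text{for all }T\ge1, \tag{3}
$$

$$
\sum_{t<T}\mathbb E n_t^2\le\sigma^2T\quad\text{for all }T\ge1. \tag{4}
$$

Their *per-slot versions* are $\mathbb Es_t^2\le P$ and $\mathbb En_t^2\le\sigma^2$ for all $t$.

A scheme is *admissible* for a class if (3) holds under every rule in the class for which (4) holds. It is *robustly stabilizing* if, in addition, $\mathbb E\|x_t\|^2\to0$ under every such rule.

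Put $\kappa=\sigma^2/P$. A pair of Borel functions $\alpha(\theta)\in\mathbb R$ and $\nu(\theta)>0$ is *feasible* if $\mathbb E[\alpha^2+\nu]\le\kappa$. For a white class we also require $\alpha\equiv0$. With each pair associate the functions of $g$

$$
Z=\frac{\nu}{\nu+(g-\alpha)^2},\qquad k=\frac{g-\alpha}{\nu+(g-\alpha)^2}. \tag{5}
$$

Define

$$
\rho_v=\sup_{(\alpha,\nu)\text{ feasible}}\mathbb E Z^{1/v},\qquad C_v=-\frac v2\log\rho_v,\qquad \Lambda_v=|\lambda_1\cdots\lambda_v|^{2/v}. \tag{6}
$$

For the white blind class the supremum is attained at $\nu=\kappa$, so $C_v$ is the right side of (1).

We need two standard facts. The first is the entropy bound underlying [1], [6].

**Lemma 1.** *Let $y=Lx_0\in\mathbb R^v$ have covariance $\Sigma_y\succ0$. Suppose $r_t=\bar g_ts_t+\bar\sigma_tw_t$, where $\bar g_t$ and $\bar\sigma_t>0$ are deterministic and $s_t$ is a square-integrable function of $(x_0,r^{t-1})$. For every invertible $\Gamma$ and every function $\hat y$ of $r^{T-1}$,*

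$$
\mathbb E\|\Gamma(y-\hat y)\|^2\ge v\big(|\det\Gamma|^2\det\Sigma_y\big)^{1/v}\prod_{t<T}\Big(1+\frac{\bar g_t^2\,\mathbb Es_t^2}{\bar\sigma_t^2}\Big)^{-1/v}.
$$

*Proof.* Write $h$ for differential entropy. The chain rule and the Gaussian maximum entropy property [19] give

$$
I(y;r^{T-1})\le I(x_0;r^{T-1})\le\sum_{t<T}\big[h(r_t)-h(\bar\sigma_tw_t)\big]\le\frac12\sum_{t<T}\ln\Big(1+\frac{\bar g_t^2\mathbb Es_t^2}{\bar\sigma_t^2}\Big).
$$

They also give

$$
\ln|\det\Gamma|+h(y)-I(y;r^{T-1})=h(\Gamma y\mid r^{T-1})\le\frac v2\ln\Big(\frac{2\pi e}{v}\mathbb E\|\Gamma(y-\hat y)\|^2\Big).
$$

Combining the two proves the claim. ∎

The second is the estimation-then-control principle of [18], in a form that allows biased estimates.

**Lemma 2.** *Let $\hat x_t$ be a function of $(r^{t-1},g^{t-1})$ with $\mathbb E\|A^t(x_0-\hat x_t)\|^2\le c\,\zeta^t$ for all $t$. There is a controller for which $\mathbb E\|x_t\|^2\le c'\zeta^t$, where $c'$ depends only on $c,\zeta,A,B,\Sigma$.*

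*Proof.* Choose $F$ with $A+BF$ nilpotent, and let

$$
u_t=F\Big(A^t\hat x_t+\sum_{\tau<t}A^{t-1-\tau}Bu_\tau\Big).
$$

Then $x_{t+1}=(A+BF)x_t-BFA^t(x_0-\hat x_t)$. For $t\ge d$, the state is thus a fixed linear function of the preceding $d$ vectors $A^\tau(x_0-\hat x_\tau)$. ∎

## III. Scalar Systems

We begin with $d=1$ and $A=\lambda$.

**Theorem 1.** *For every noise class, a robustly stabilizing scheme exists if and only if $\log|\lambda|<C_1$. This holds under (3)–(4) and also under their per-slot versions.*

The two lemmas behind this theorem are stated for general $d$, since Section IV uses them again.

### A. Proof of Necessity

An encoder gains by saving power for histories on which the error is large. The noise below saves its power for the same histories.

Call $v$ a *corner* if $v=d$ or $|\lambda_v|>|\lambda_{v+1}|$. Fix a corner $v$, feasible pairs $(\alpha_t,\nu_t)$, and numbers $P_t\ge0$. Let $Z_t$ be the function $Z$ of the $t$-th pair, evaluated at $g_t$. Set

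$$
m_t=\mathbb EZ_t^{1/v},\qquad M_t=\prod_{\tau<t}\frac{Z_\tau^{1/v}}{m_\tau},
$$

$$
n_t=-\alpha_t(\theta_t)s_t+\sqrt{P_tM_t\nu_t(\theta_t)}\;w_t. \tag{7}
$$

This rule belongs to the class. Since $\mathbb EM_t=1$ and $\theta_t$ is independent of $(s_t,M_t)$,

$$
\mathbb En_t^2=\mathbb E[\alpha_t^2]\,\mathbb Es_t^2+\mathbb E[\nu_t]\,P_t. \tag{8}
$$

**Lemma 3.** *Under (7), suppose that all $\mathbb Es_t^2$ are finite and that $s_t=0$ almost surely whenever $P_t=0$. Read $0/0$ as $0$. Then*

$$
\mathbb E\|x_T\|^2\ge c\,\Lambda_v^T\Big(\prod_{t<T}m_t\Big)\exp\Big(-\frac1v\sum_{t<T}b_t\Big(\frac{\mathbb Es_t^2}{P_t}-1\Big)\Big), \tag{9}
$$

*where $b_t=\mathbb E[Z_t^{1/v}(1-Z_t)]/m_t\ge0$ and $c>0$ depends only on $A,\Sigma,v$.*

*Proof.* Because $v$ is a corner, there is a real $v\times d$ matrix $L$ with orthonormal rows such that $LA=A_vL$, where $A_v$ has eigenvalues $\lambda_1,\dots,\lambda_v$. Hence $Lx_T=A_v^T(Lx_0-\hat y)$, where $A_v^T$ is the $T$-th power and $\hat y$ is a function of $(r^{T-1},g^{T-1})$.

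Given $g^{T-1}$, the channel has the form in Lemma 1, with $\bar g_t=g_t-\alpha_t(\theta_t)$ and $\bar\sigma_t^2=P_tM_t\nu_t(\theta_t)$. Slots with $P_t=0$ have $r_t=0$ and may be deleted. Put

$$
p_t=\frac{\mathbb E[s_t^2\mid g^{T-1}]}{P_tM_t}.
$$

By causality, $p_t$ depends only on $g^{t-1}$. Lemma 1 gives

$$
\mathbb E[\|x_T\|^2\mid g^{T-1}]\ge c\,\Lambda_v^T\prod_{t<T}\big(1+(Z_t^{-1}-1)p_t\big)^{-1/v},
$$

with $c=v\det(L\Sigma L')^{1/v}$. Now

$$
1+(Z^{-1}-1)p=Z^{-1}\big(1+(1-Z)(p-1)\big)\le Z^{-1}e^{(1-Z)(p-1)}.
$$

Writing $X=\frac1v\sum_{t<T}(1-Z_t)(p_t-1)$, we obtain

$$
\mathbb E\|x_T\|^2\ge c\,\Lambda_v^T\Big(\prod_{t<T}m_t\Big)\mathbb E[M_Te^{-X}].
$$

Since $M_T$ is a probability density, Jensen's inequality gives $\mathbb E[M_Te^{-X}]\ge e^{-\mathbb E[M_TX]}$. Finally, independence of the fades yields

$$
\mathbb E[M_T(1-Z_t)(p_t-1)]=b_t\,\mathbb E[M_t(p_t-1)]=b_t\Big(\frac{\mathbb Es_t^2}{P_t}-1\Big).
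$$

This proves (9). ∎

Now take an admissible scheme. Choose feasible pairs with $m_t\ge\rho_v\exp(-2^{-t})$, and define $P_t=\mathbb Es_t^2$ recursively.

We check by induction that the resulting noise satisfies (4). Suppose it does through time $t-1$. Replacing it by zero from time $t$ onward gives a rule satisfying (4), and leaves $s^t$ unchanged. By admissibility, (3) holds through time $t$. By (8), $\mathbb En_\tau^2\le\kappa\,\mathbb Es_\tau^2$ for $\tau\le t$, so (4) holds through time $t$. The same induction applies to the per-slot constraints.

The exponential factor in (9) is at least one. Therefore

$$
\mathbb E\|x_T\|^2\ge c\,e^{-2}(\Lambda_v\rho_v)^T\quad\text{for all }T. \tag{10}
$$

For $d=v=1$, robust stabilization forces $\lambda^2\rho_1<1$, which proves necessity.

### B. Proof of Sufficiency

The decoder will use the linear estimator matched to a nearly worst pair $(\alpha,\nu)$. The optimality conditions for that pair give an inequality valid for every noise in the class. Let $\mathcal F_t$ be the $\sigma$-field generated by $(x_0,g^{t-1},w^{t-1})$.

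**Lemma 4.** *Let $f(z)=\sum_{v=1}^d\pi_vz^{1/v}$ with $\pi_v\ge0$, and let $\delta>0$. There are a feasible pair and constants $\mu>0$, $\beta\ge0$ such that*

$$
\beta+\mu\kappa=\mathbb E[Zf'(Z)]+\delta, \tag{11}
$$

*and, for every scheme and every rule in the class with $\mathbb En_t^2<\infty$,*

$$
\mathbb E\big[f'(Z(g_t))\,(s_t-k(g_t)r_t)^2\mid\mathcal F_t\big]\le\beta s_t^2+\mu\,\mathbb E[n_t^2\mid\mathcal F_t]. \tag{12}
$$

*Proof.* Use the variables $\alpha$ and $q=\alpha^2+\nu$. Completing the square shows that

$$
Z=\min_{\ell\in\mathbb R}\big[(1-\ell g)^2+2\ell(1-\ell g)\alpha+\ell^2q\big], \tag{13}
$$

with minimizer $\ell=k$. Thus $Z$ is concave in $(\alpha,q)$, with $\partial_qZ=k^2$ and $\partial_\alpha Z=2k(1-kg)$.

Fix a regular conditional law of $g$ given $\theta$. For each value of $\theta$ and each $\mu>0$, maximize

$$
J(\alpha,q)=\mathbb E[f(Z)\mid\theta]+\delta\ln(q-\alpha^2)-\mu q
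$$

over $q>\alpha^2$, keeping $\alpha=0$ for a white class. The first term is bounded and concave. Hence $J$ is strictly concave with compact superlevel sets, and has a unique maximizer. The maximizer is Borel in $\theta$ by the measurable maximum theorem.

From (5), $k^2\le Z/\nu$ and $1-kg=Z-k\alpha$. Together with $f'(z)\le f(1)/z$, these give

$$
f'(Z)k^2\le\frac{f(1)}{\nu},\qquad f'(Z)(1-kg)^2\le2f(1)\Big(1+\frac{\alpha^2}{\nu}\Big).
$$

We may therefore differentiate under the expectation. At the maximizer, consider the nonnegative quadratic form in real variables $s,n$:

$$
\mathbb E\big[f'(Z)((1-kg)s-kn)^2\mid\theta\big]+\frac\delta\nu(n+\alpha s)^2=\beta(\theta)s^2+\chi(\theta)sn+\mu n^2. \tag{14}
$$

The coefficient of $n^2$ equals $\mu$ because $\partial_qJ=0$. Also, $\beta(\theta)\ge0$ and $\chi=-\partial_\alpha J$. For a general class $\chi=0$, and for a white class $\alpha=0$. In either case $\alpha\chi=0$.

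Replace the monomials $(s^2,sn,n^2)$ in (14) by $(1,-\alpha,q)$. By (13),

$$
\mathbb E[Zf'(Z)\mid\theta]+\delta=\beta(\theta)+\mu q. \tag{15}
$$

The coefficient of $n^2$ in (14) shows that $\mu\ge\delta/\nu$. With (15), this gives

$$
\frac\delta\mu\le\nu\le q\le\frac{f(1)+\delta}{\mu}.
$$

These bounds and uniqueness make the maximizer continuous in $\mu$. By dominated convergence, $\mathbb Eq$ is continuous in $\mu$, and it ranges over all of $(0,\infty)$. Choose $\mu$ with $\mathbb Eq=\kappa$. The pair is then feasible, and averaging (15) gives (11) with $\beta=\mathbb E\beta(\theta)$.

To prove (12), condition on $(\mathcal F_t,\theta_t,w_t)$. This fixes $s_t$ and $n_t$, while $g_t$ has its conditional law given $\theta_t$. By (14), the conditional expectation of $f'(Z)(s_t-kr_t)^2$ is at most

$$
\beta(\theta_t)s_t^2+\chi(\theta_t)s_tn_t+\mu n_t^2.
$$

The middle term is zero for a general class and averages to zero over $w_t$ for a white class. Average over $w_t$, and then over $\theta_t$, which is independent of $\mathcal F_t$. ∎

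*1) Encoder/Decoder Design.* Choose $a>\lambda^2$ with $a\rho_1<1$. Apply Lemma 4 with $f(z)=az$ and $\delta=1-a\rho_1$, so that $\beta+\mu\kappa\le1$. Starting from $\hat x_0=0$, use

$$
s_t=c_0a^{t/2}(x_0-\hat x_t),\qquad \hat x_{t+1}=\hat x_t+\frac{k(g_t)r_t}{c_0a^{t/2}},
$$

where $c_0>0$ is chosen so that $\mathbb Es_0^2\le P$.

*2) Stability Analysis.* We have $s_{t+1}=\sqrt a\,(s_t-k(g_t)r_t)$. Hence (12) gives

$$
\mathbb Es_{t+1}^2\le\beta\,\mathbb Es_t^2+\mu\,\mathbb En_t^2.
$$

Under the per-slot noise constraint, induction gives $\mathbb Es_t^2\le P$. Under (4), summing and using induction gives

$$
\sum_{t\le T}\mathbb Es_t^2\le P+(\beta+\mu\kappa)PT\le P(T+1).
$$

In both cases the scheme is admissible, and

$$
\lambda^{2t}\mathbb E(x_0-\hat x_t)^2\le c_0^{-2}P(t+1)(\lambda^2/a)^t.
$$

Lemma 2 completes the proof of Theorem 1. ∎

**Remark 1.** For the general blind class it is optimal to take $q=\kappa$, so

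$$
\rho_v=\sup_{\alpha^2<\kappa}\mathbb E\Big[\Big(\frac{\kappa-\alpha^2}{\kappa+g^2-2\alpha g}\Big)^{1/v}\Big]. \tag{16}
$$

By (13), the objective is concave in $\alpha$. If $g$ and $-g$ have the same law, it is also even, so $\alpha=0$ is optimal. In that case $C_v$ is again the right side of (1). The interference gains nothing from knowing the plant state and the current input.

**Remark 2.** For fixed $q>0$, the supremum of $Z$ over $\alpha$ is $\min\{1,q/g^2\}$. The upper bound follows from (13) with $\ell=0$ and $\ell=1/g$. It is attained at $\alpha=q/g$ if $q<g^2$, and is otherwise approached as $\alpha\to g$. Thus the general informed class has

$$
\rho_v=\sup_{q(g)>0,\ \mathbb Eq\le\kappa}\mathbb E\big[\min\{1,q(g)/g^2\}^{1/v}\big]. \tag{17}
$$

For $v=1$, this amounts to cancelling the signal on the weakest fades until the budget is spent. For $g\equiv1$ and $P>\sigma^2$, it gives $C_v=\frac12\log(P/\sigma^2)$, in agreement with the sector bound threshold of [20].

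## IV. Vector Systems

With several modes, the encoder must decide which one to serve. The noise can concentrate on whichever histories make that decision most costly. The optimal performance is determined by

$$
\zeta_*=\max_{1\le v\le d}\Lambda_v\rho_v.
$$

**Theorem 2.** *Fix any noise class, with power constraints (3)–(4).*

*(a) For every admissible scheme, some rule in the class satisfies (4) and gives $\mathbb E\|x_t\|^2\ge c\,\zeta_*^t$ for all $t$. The constant $c>0$ does not depend on the scheme.*

*(b) For every $\zeta>\zeta_*$, there are an admissible scheme and a constant $c'$ such that $\mathbb E\|x_t\|^2\le c'\zeta^t$ for all $t$ and all rules in the class satisfying (4).*

*Consequently, a robustly stabilizing scheme exists if and only if*

$$
\sum_{i=1}^v\log|\lambda_i|<C_v,\qquad v=1,\dots,d. \tag{18}
$$

For the white blind class, (18) is (1), and the noise in part (a) can be fixed before the scheme is chosen.

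**Theorem 3.** *Let $\rho_v$ and $\zeta_*$ be those of the white blind class. There is a corner $v$ with $\Lambda_v\rho_v=\zeta_*$. For this $v$, define*

$$
n_t=\sigma w_t\prod_{\tau<t}\left(\frac{(1+g_\tau^2P/\sigma^2)^{-1/v}}{\rho_v}\right)^{1/2}. \tag{19}
$$

*This noise is white, has variance $\sigma^2$ at every time, and is independent of $x_0$. Every scheme that satisfies (3) on this one channel has $\mathbb E\|x_t\|^2\ge c\,\zeta_*^t$ for all $t$, with $c>0$ independent of the scheme. If $|g|$ is not almost surely constant, then $n_t\to0$ almost surely.*

Since $\mathbb Es_t^2\le P$ implies (3), Theorem 3 also covers all encoders obeying the per-slot constraint of [1]. For symmetric fading, Remark 1 and Theorem 2(b) show that no blind interference satisfying (4) forces a worse rate than (19) does.

### A. Proof of Necessity

We first show that $\zeta_*$ is attained at a corner. Up to the first corner, $\Lambda_v$ is constant and $\rho_v$ is nondecreasing. Between two consecutive corners, including the endpoints, $\ln\Lambda_v$ is affine in $1/v$. Moreover, $\ln\rho_v$ is convex in $1/v$, being a supremum of the convex functions $p\mapsto\ln\mathbb EZ^p$. The maximum over each such interval is therefore attained at an endpoint.

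Theorem 2(a) now follows from (10) at a maximizing corner.

For Theorem 3, use $\alpha_t=0$, $\nu_t=\kappa$ and $P_t=P$ in (7). This gives (19), and (8) gives $\mathbb En_t^2=\sigma^2$. Here $m_t=\rho_v$ and $b_t$ does not depend on $t$. Constraint (3) thus makes the exponential factor in (9) at least one, which proves the lower bound.

If $|g|$ is not constant, strict Jensen's inequality gives $\mathbb E\ln(Z^{1/v}/\rho_v)<0$, possibly $-\infty$. By the strong law of large numbers, $M_t$ decays at least exponentially almost surely. Since $w_t=O(\sqrt{\ln t})$ almost surely, $n_t\to0$. ∎

### B. Proof of Sufficiency

The scheme keeps a nominal variance $V_j$ for each mode and always serves the largest. The actual errors need not have these variances. They are controlled by a quadratic form whose weights are the partial derivatives of a sum of geometric means of the $V_j$.

*1) Encoder/Decoder Design.* Fix $\zeta_1\in(\zeta_*,\zeta)$, and put $a_j=|\lambda_j|^2/\zeta_1$ and $\eta=\zeta_*/\zeta_1<1$. For nonempty $S\subseteq\{1,\dots,d\}$ and $V\in(0,\infty)^d$, let

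$$
a_S=\prod_{j\in S}a_j^{1/|S|},\qquad G_S(V)=\prod_{j\in S}V_j^{1/|S|}.
$$

The ordering of the eigenvalues gives

$$
a_S\le a_1,\qquad a_S\rho_{|S|}\le\eta. \tag{20}
$$

Choose $\delta>0$ and $K\ge1$ such that

$$
(1+\delta)(\eta+2\delta)\le1,\qquad \eta+2a_1/K\le1.
$$

Define

$$
D_j(V)=\sum_{S\ni j}\frac{K^{|S|}}{|S|}G_S(V),\qquad W_j(V)=\frac{D_j(V)}{V_j}.
$$

The term $S=\{j\}$ shows that $W_j\ge1$.

Choose a real basis $\omega_1,\dots,\omega_d$ with $\omega_j$ in the real generalized eigenspace of $\lambda_j$ and $\bar\lambda_j$. Then, for some constant $c_1$,

$$
\|A^t\omega_j\|^2\le c_1(1+t)^{2d}|\lambda_j|^{2t}. \tag{21}
$$

This covers complex eigenvalues and Jordan blocks. Write $x_0=\sum_j\xi_j\omega_j$. The decoder keeps estimates $\hat\xi_{j,t}$, initially zero, with scaled errors

$$
e_{j,t}=c_0a_j^{t/2}(\xi_j-\hat\xi_{j,t}).
$$

The constant $c_0>0$ is fixed below. Both ends keep a vector $V_t$, a function of $g^{t-1}$, with $V_0=(1,\dots,1)$.

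At time $t$, write $V=V_t$, and let $i$ be the first index maximizing $V_i$. Form

$$
f_V(z)=\frac1{D_i(V)}\sum_{S\ni i}K^{|S|}a_SG_S(V)\,z^{1/|S|}.
$$

The coefficient of $z^{1/v}$ lies in $[0,va_1]$. Round each coefficient up to a multiple of $\delta/d$, and call the result $f$. On $(0,1]$,

$$
f_V'(z)\le f'(z),\qquad zf'(z)\le zf_V'(z)+\delta. \tag{22}
$$

Only finitely many functions $f$ can occur. For each of them, fix in advance $Z,k,\mu,\beta$ from Lemma 4 with parameter $\delta$. The encoder and decoder use

$$
s_t=\sqrt{\mu W_i(V)}\;e_{i,t},\qquad
\hat\xi_{i,t+1}=\hat\xi_{i,t}+\frac{k(g_t)r_t}{c_0a_i^{t/2}\sqrt{\mu W_i(V)}}. \tag{23}
$$

The other estimates are unchanged. The next nominal vector $V^+=V_{t+1}$ is

$$
V_i^+=a_iZ(g_t)V_i,\qquad V_j^+=a_jV_j\quad(j\ne i).
$$

*2) Stability Analysis.* Fix a rule in the class satisfying (4), and define

$$
U_t=\sum_jW_j(V_t)\,e_{j,t}^2.
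$$

We prove that

$$
\mathbb E[U_{t+1}\mid\mathcal F_t]+(1+\delta)\kappa s_t^2\le U_t+\mathbb E[n_t^2\mid\mathcal F_t]. \tag{24}
$$

Throughout, $G_S(V^+)=a_SG_S(V)Z^{1/|S|}$ if $i\in S$, and $G_S(V^+)=a_SG_S(V)$ otherwise.

*Modes not served.* Let $j\ne i$. The ratio $e_j^2/V_j$ does not change, so it suffices to bound $D_j(V^+)$. The pair in use is feasible, so $\mathbb EZ^{1/v}\le\rho_v$ for every $v$. By (20), the sets containing both $i$ and $j$ contribute at most $\eta D_j(V)$ to $\mathbb E[D_j(V^+)\mid\mathcal F_t]$.

If $j\in S$ and $i\notin S$, then $G_S(V)\le G_{S\cup\{i\}}(V)$ because $V_i$ is maximal. Hence

$$
\frac{K^{|S|}}{|S|}a_SG_S(V)\le\frac{2a_1}{K}\cdot\frac{K^{|S|+1}}{|S|+1}G_{S\cup\{i\}}(V).
$$

The map $S\mapsto S\cup\{i\}$ is injective on these sets, so together they contribute at most $(2a_1/K)D_j(V)$. By the choice of $K$,

$$
\mathbb E[W_j(V^+)e_{j,t+1}^2\mid\mathcal F_t]\le W_j(V)e_{j,t}^2. \tag{25}
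$$

*The served mode.* The definitions give $D_i(V^+)=D_i(V)Zf_V'(Z)$. Therefore

$$
W_i(V^+)=\frac{W_i(V)f_V'(Z)}{a_i},\qquad
e_{i,t+1}=\sqrt{\frac{a_i}{\mu W_i(V)}}\,(s_t-kr_t).
$$

The choice of $f$ is $\mathcal F_t$-measurable, so (12) applies. With (22), it gives

$$
\mathbb E[W_i(V^+)e_{i,t+1}^2\mid\mathcal F_t]\le\frac\beta\mu s_t^2+\mathbb E[n_t^2\mid\mathcal F_t].
$$

For the given $V$, (20) implies $\mathbb E[Zf_V'(Z)]\le\eta$. By (11) and (22), $\beta+\mu\kappa\le\eta+2\delta$. Since $\beta\ge0$,

$$
\beta+(1+\delta)\mu\kappa\le(1+\delta)(\eta+2\delta)\le1.
$$

Using $s_t^2/\mu=W_i(V)e_{i,t}^2$, we conclude that

$$
\mathbb E[W_i(V^+)e_{i,t+1}^2\mid\mathcal F_t]+(1+\delta)\kappa s_t^2\le W_i(V)e_{i,t}^2+\mathbb E[n_t^2\mid\mathcal F_t].
$$

Adding (25) for all $j\neq i$ proves (24).

*Power and decay.* Choose $c_0$ so that $\mathbb EU_0\le\delta\sigma^2$. Summing (24) and using (4) gives, for $T\ge1$,

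$$
\mathbb EU_T+(1+\delta)\kappa\sum_{t<T}\mathbb Es_t^2\le(1+\delta)\sigma^2T.
$$

This proves (3). Since $W_j\ge1$, it also gives

$$
\mathbb E(\xi_j-\hat\xi_{j,T})^2\le c_0^{-2}(1+\delta)\sigma^2\,T\,a_j^{-T}.
$$

Put $\hat x_t=\sum_j\hat\xi_{j,t}\omega_j$. By (21),

$$
\mathbb E\|A^t(x_0-\hat x_t)\|^2\le c_2(1+t)^{2d+1}\zeta_1^t\le c_3\zeta^t,
$$

with constants independent of the noise rule. Lemma 2 proves Theorem 2(b). Finally, (18) is equivalent to $\zeta_*<1$. ∎

## V. Numerical Illustrations

### A. Scalar Systems

Let $g=0$ with probability $\epsilon$ and $g=1$ otherwise, and take $P=\sigma^2$. The white blind class has $\rho_1=(1+\epsilon)/2$. For the general blind class, the objective in (16) is $\epsilon(1-\alpha^2)+(1-\epsilon)(1+\alpha)/2$. Hence

$$
\rho_1=\begin{cases}1-\epsilon,&\epsilon\le1/5,\\[4pt]
\dfrac{1+\epsilon}2+\dfrac{(1-\epsilon)^2}{16\epsilon},&\epsilon\ge1/5.\end{cases}
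$$

The capacity $C_1$ is zero without erasures. It is largest at $\epsilon=1/3$, where it equals $\frac12\log\frac43$. Erasures help here because interference that tries to cancel the signal reveals it to the decoder in the erased slots.

Next let $g^2$ be exponential with mean one, and let $g$ have an independent uniform sign. Both blind classes have

$$
\rho_1=\kappa e^\kappa\int_\kappa^\infty \frac{e^{-y}}{y}\,dy\sim\kappa\ln(1/\kappa)\qquad(\kappa\to0).
$$

For the general informed class and $\kappa<1$, (17) gives $\rho_1=1-e^{-y}$, where $1-(1+y)e^{-y}=\kappa$. Thus $\rho_1\sim\sqrt{2\kappa}$. At high SNR, letting the interference see the current fade reduces $C_1$ from about $\frac12\log(P/\sigma^2)$ to about $\frac14\log(P/\sigma^2)$. At 20 dB the two values are $2.31$ and $1.43$ bits, while the Shannon capacity with i.i.d. Gaussian noise is $2.94$ bits.

### B. Vector Systems

Take the channel parameters used in [1], namely $P=\sigma^2=1$ and $\epsilon=0.8$, and the white blind class. Then

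$$
C_1\approx0.0760,\qquad C_2\approx0.0871,\qquad C_3\approx0.0912.
$$

A plant whose eigenvalue moduli have logarithms $(0.06,\,0.02,\,0.01)$ satisfies (18), and is therefore robustly stabilizable under (3)–(4). It fails the TDMA condition of [1]. It also fails the adaptive condition of [8, Theorem 1], whose time shares would have to sum to about $1.05$. If the last entry is raised to $0.012$, no scheme satisfying (3) stabilizes the plant under the noise (19).

In general, $\rho_d\ge\rho_1$ gives $C_d\le dC_1$. Against white blind noise, the TDMA limit on $\sum_i\log|\lambda_i|$ can thus be improved by a factor of at most $d$. This factor is approached for equal eigenvalue moduli and Bernoulli fading as $\kappa\to0$, since then $C_v\to\frac v2\log(1/\epsilon)$.

## VI. Conclusion

We determined the mean square stabilization limit of an i.i.d. fading channel with feedback when only the power of its additive noise is known. With time-averaged powers, the necessary condition of [1] is exact in every dimension for white noise that does not see the current fade. One explicit white noise shows that it cannot be improved. Correlation with the input and knowledge of the current fade change the limit through the single-slot optimization (6).

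The lower bounds hold under per-slot constraints as well, but we proved matching per-slot achievability only for scalar plants. Whether (18) remains sufficient for vector plants under per-slot constraints is left open, as is the extension to plants with process disturbances.
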